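\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\bf A Sharp Excitation Threshold for Parameter Identification Based on Adaptive Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lin and Ma proved that adaptive linear and cubic couplings synchronize a response system with a bounded quadratic driver, and identify its parameters, if the functions multiplying those parameters are linearly independent on a limit orbit. We allow these functions to be arbitrary locally Lipschitz functions. A one-sided growth bound is required for just one parameter value, which need not be the true one; it is automatic if the known part of the model grows at most linearly. Synchronization and identification then hold from every initial condition, provided that there is a point of such an orbit for which the time spent by the driver in each of its neighbourhoods, up to time $T$, is not $O(T^{2/3})$. The exponent is sharp: for couplings of any fixed odd degree we construct a smooth autonomous driver for which this time is of order at least $T^{2/3}$ and a response is unbounded. If the growth bound holds at the true parameter, linear independence alone suffices. The constant in the growth bound cannot be increased. For typical orbits of a smooth three-dimensional system with analytic basis functions, positive entropy implies the excitation hypothesis.
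\end{abstract}

\section{Introduction}

Soon after Pecora and Carroll showed that chaotic systems can be synchronized \cite{PC}, synchronization became a method of estimating parameters \cite{Parlitz}. A copy of the model is driven by the observed signal, and its coefficients are adjusted until the two agree. In the form associated with Huang \cite{Huang}, the coupling strengths are adjusted too.

Specifically, let $x(t)\in\mathbb R^n$, $t\ge0$, be a bounded solution of the driving system
\begin{equation}\label{drive}
 \dot x_i=F_i(x,p)=c_i(x)+\sum_{j=1}^{m_i}p_{ij}f_{ij}(x),\qquad i=1,\dots,n.
\end{equation}
The functions $c_i,f_{ij}$ are known and locally Lipschitz, $p$ is unknown, and $m_i=0$ is allowed. Put $e=y-x$. For an integer $N\ge1$ and positive rates $r_{il},\delta_{ij}$, the response system is
\begin{equation}\label{resp}
 \dot y_i=F_i(y,q)-\sum_{l=1}^Nk_{il}e_i^{2l-1},\qquad
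 \dot k_{il}=r_{il}e_i^{2l},\qquad
 \dot q_{ij}=-\delta_{ij}e_if_{ij}(y).
\end{equation}
The original scheme is $N=1$. Lin and Ma \cite{LM} pointed out that its convergence proof needs a global Lipschitz condition and a hypothesis of linear independence; see also Yu et al.\ \cite{Yu}. In the form used by the invariance principle, that hypothesis is

\medskip\noindent
[LIM]: {\it there is a point $z$ in the positive limit set of the driver such that, for every $i$, the functions $f_{i1},\dots,f_{im_i}$ are linearly independent on the forward orbit of $z$.}
\medskip

\noindent
They introduced the scheme $N=2$ and proved that, under [LIM], it gives $e\to0$ and $q\to p$ for polynomial systems of degree at most two \cite[Proposition 4.1]{LM}. For higher degrees they proposed larger $N$.

This leaves a question: what does a fixed scheme do when the nonlinearity grows faster than its coupling?

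Later work weakened the Lipschitz condition to a one-sided one \cite{LM2}, or changed the controller. Lin \cite{Lin} showed that the degree of the nonlinearity limits the adaptive gain law and proposed a piecewise law; stochastic laws are studied in \cite{ZLL}. In control theory, parameter convergence is classically derived from persistent excitation, that is, uniform linear independence on all time windows of some fixed length \cite{MN,LPZ}. Weaker conditions are known for linear error equations \cite{BO}, and for observers with stored data and one-sided Lipschitz nonlinearities \cite{TD}. One can also avoid the growth problem with a different estimator, which evaluates $F$ at the measured state \cite{NA}. To our knowledge, none of this work answers the question for (\ref{resp}).

Our answer uses two hypotheses. Let $X$ be the closure of the driving orbit, and set $\gamma=(\sum_i1/r_{iN})^{-1}$. The first is a one-sided growth bound.

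\medskip\noindent
[OSG]: {\it there are a parameter value $\bar p$ and constants $a,L\ge0$, with $a^2<4\gamma$, such that}
\begin{equation}\label{osg}
 e\cdot F(x+e,\bar p)\le a|e|\sum_ie_i^{2N}+L\qquad(x\in X,\ e\in\mathbb R^n).
\end{equation}
The value $\bar p$ is not used by the scheme and may differ from $p$. For instance, if the $c_i$ grow at most linearly, then $\bar p=0$ works for all $N$, all rates and all $f_{ij}$. The second hypothesis says how often the independence is seen.

\medskip\noindent
[LIM$_\nu$]: {\it {\rm[LIM]} holds with a point $z$ such that, for every open neighbourhood $\mathcal O$ of $z$,}
\begin{equation}\label{sojourn}
 \limsup_{T\to\infty}T^{-\nu}\operatorname{meas}\{t\in[0,T]:x(t)\in\mathcal O\}=\infty .
\end{equation}
The driver has bounded speed, so it spends infinite time in every neighbourhood of a limit point. Thus [LIM$_0$] is exactly [LIM]. For $\nu<1$ the visits may have density zero, and there is no restriction on the gaps between them.

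The main result, Theorem \ref{main}, states that under [OSG] and [LIM$_{2/3}$] every solution of (\ref{resp}) is bounded and satisfies $e\to0$, $q\to p$. If [OSG] holds with $\bar p=p$, then [LIM] suffices; this case contains the proposition of Lin and Ma. The exponent $2/3$ cannot be lowered, for any $N$, and the constant $4$ in [OSG] cannot be raised. We start from the usual quadratic energy of \cite{Huang,LM}, but it need not decrease here. Boundedness itself has to be deduced from the excitation.

Section 2 gives the two examples that establish sharpness. Section 3 limits the growth of solutions and explains the exponent $2/3$. Section 4 proves the theorem, and Section 5 applies it to ergodic and chaotic drivers.

Throughout we write $f_i=(f_{ij})_j$ and $\theta_i=(q_{ij}-p_{ij})_j$. Multiplying $f_{ij}$ by $\sqrt{\delta_{ij}}$ and dividing its coefficient by the same number, we may and do assume $\delta_{ij}=1$.

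\section{Examples Showing Failure in Spite of Linear Independence}

First, we give an elementary example of the degree limitation discussed in \cite{Lin}, keeping track of the constant. Let
\[
 n=1,\qquad F(x,p)=ax^{2N}+p,\qquad p=0,\qquad x(t)\equiv0,\qquad a>2\sqrt{r_N},
\]
where the index $i$ is omitted. Then [LIM$_\nu$] holds for all $\nu<1$, and (\ref{osg}) holds with $\bar p=p$, but $a^2>4\gamma$. Choose $a'$ with $2r_N/a<a'<a/2$, and start from $q=k_l=0$ and a large value $e(0)>1$. As long as
\[
 e\ge e(0),\qquad k_N<ae/2,\qquad k_l<e\ \ (l<N),\qquad |q|<e,
\]
we have $\dot e\ge\frac a2e^{2N}-Ne^{2N-1}\ge a'e^{2N}$. Hence $\dot k_N<a\dot e/2$. Also $|\dot q|$ and $\dot k_l$, $l<N$, are $O(e^{2N-1})$ and so are less than $\dot e$. The displayed inequalities therefore persist, and $e$ blows up in finite time.

Secondly, we construct a system that satisfies [OSG], and [LIM$_\nu$] for every $\nu<2/3$, but has an unbounded response. It has $n=4$ and two parameters, both in the first equation. The driver excites them alternately. Just before each change, a short burst of the response exchanges the two estimates, so that the large estimate is never the one being tested. Bursting under poor excitation is a familiar phenomenon in adaptive systems \cite{Anderson}. Here the model is exact, there is no noise, and the bursts grow without bound.

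\medskip\noindent{\it The system.}
Let $N$ and the rates be arbitrary, and omit the index $i=1$ from gains, rates and parameters. Multiplying $x_1,y_1,c_1,p,q$ by $\sqrt{r_1}$ and rescaling the higher gains reduces the construction to the case $r_1=1$.

Let $p=(P,0)$, where $P\ge1$ will be fixed below. The state of the driver is
\[
 x=\big(x_1,\ \cos(\pi u/120),\ \sin(\pi u/120),\ s\big).
\]
We call $120j\le u\le120(j+1)$ {\it stage $j$}, and put $v=u-120j$ there. Choose smooth functions $h,\zeta,\tilde h:\mathbb R\to[0,1]$ of $v$ as follows:
\[
\begin{array}{c|ccc}
 &h&\zeta&\tilde h\\ \hline
 \text{equal to $1$ on}&[1,4]&[2,3]&[56,119]\\
 \text{equal to $0$ outside}&(0,5)&(1,4)&(55,120)
\end{array}
\]
The last three coordinates form a clock with no unknown parameters:
\[
 \dot u=1-\zeta(v)+\zeta(v)s,\qquad \dot s=-2P^2s^3\dot u .
\]
We use a solution with $s=1/(2P\sqrt u)\le1$. Along it $\dot u\ge s$, so $u\to\infty$. Let $(\iota,\iota')=(1,2)$ in even stages and $(\iota,\iota')=(2,1)$ in odd stages. Define
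\begin{equation}\label{example}
 F_1(y,q)=h(v)\,(q_\iota-p_\iota-q_{\iota'}y_1)
 +\tilde h(v)\,\frac{q_{\iota'}-q_\iota}{\sqrt2}\,g(y_1),
 \qquad g(e)=12(e+e^{2N+3}).
\end{equation}
The fixed function $-h(v)p_\iota$ is the known term $c_1$. The coefficients in (\ref{example}) are smooth and $240$-periodic in $u$. Extend them, and the clock field on $0\le s\le1$, to smooth compactly supported functions of the last three coordinates. Then $F$ is smooth on $\mathbb R^4$ and $F(\cdot,0)$ is bounded, so [OSG] holds with $\bar p=0$.

Take the driver with $x_1\equiv0$, and start the response with the same clock state. The two clocks then agree forever. Write
\[
 e=y_1,\qquad \alpha=q_\iota-p_\iota,\qquad \rho=q_{\iota'},\qquad
 \Gamma=\sum_lk_le^{2l-1}.
\]
We show that, for a suitable $P$ and all large $j$, the following inequalities at the start of stage $j$ imply the corresponding ones at the start of stage $j+1$:
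\begin{equation}\label{induct}
\begin{gathered}
 |e|\le1/\rho,\qquad P/2\le|\alpha|\le2P,\qquad P^2j/20\le\rho^2\le5P^2j,\\
 k_l\ge0\ \text{ for all }l,\qquad 0<\rho/2\le k_1\le\sum_lk_l\le2\rho .
\end{gathered}
\end{equation}
Let $\varrho,\alpha_0,K$ be the values of $\rho,\alpha,\rho+k_1$ at the start of the stage, so that $3\varrho/2\le K\le3\varrho$. The symbols $O$ and $o$ refer to $j\to\infty$. They may depend on $P$ and are uniform over (\ref{induct}). In contrast, $C_0$ denotes constants that depend only on $N$ and the rates.

\medskip\noindent{\it Relaxation: $0\le v\le5$.}
Here
\[
 \dot e=h(\alpha-\rho e)-\Gamma,\qquad \dot\alpha=-he,\qquad\dot\rho=he^2 .
\]
The quantities $\rho,k_l$ are nondecreasing, and
\begin{equation}\label{cons1}
 e^2+\alpha^2+\rho^2+\sum_lk_l^2/r_l\quad\text{is constant.}
\end{equation}
Hence $|\alpha|<3P$, and $\rho,k_1$ change by $O(\varrho^{-1})$. Since $k_1\ge\varrho/2$, the equation for $e$ gives $|e|\le6P/\varrho$.

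The time $T_j$ spent in $1\le v\le4$ lies between $2P\sqrt{120j}$ and $6P\sqrt{120(j+1)}$. By (\ref{induct}),
\[
 3\le T_j/K=O(1).
\]
In particular the gains $k_l$, $l\ge2$, change by $O(\varrho^{-3})$. The intervals $0\le v\le1$ and $4\le v\le5$ each take unit time, so $\alpha$ changes by $O(\varrho^{-1})$ on them. For $1\le v\le4$ we have
\begin{equation}\label{plateau}
 \dot e=\alpha-Ke+O(\varrho^{-2}),\qquad
 \frac d{dt}\Big(\alpha-\frac eK\Big)=-\frac1K\Big(\alpha-\frac eK\Big)+O(\varrho^{-3}).
\end{equation}
Thus $\alpha=\alpha_0\exp(-t/K)+O(\varrho^{-1})$ there, with $t$ measured from $v=1$. It follows that $|\alpha|\le P/8$ at $v=5$. It also follows that $\alpha$ keeps its sign and $|\alpha|\ge\alpha_*$ throughout, for some $\alpha_*>0$ independent of $j$.

Suppose $\alpha>0$; the other case is symmetric. The first equation of (\ref{plateau}) gives $e\ge\alpha_*/(2K)$ at $v=4$. On $4\le v\le5$ we have $\dot e\ge-4\varrho e$ while $e>0$. In either case, therefore,
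\begin{equation}\label{seed}
 \exp(-5\varrho)\le|e|\le6P/\varrho\qquad\text{at }v=5 .
\end{equation}
Let $D=\int he^2\,dt$ be the increase of $\rho$ over $0\le v\le5$. The increase of $k_1$ is $D+O(\varrho^{-2})$. By (\ref{cons1}), $2KD=\alpha_0^2-\alpha^2|_{v=5}+o(1)$. The difference of squares lies between $15P^2/64$ and $4P^2$, so
\begin{equation}\label{gain}
 \frac{P^2}{30\varrho}\le D\le\frac{2P^2}{\varrho}.
\end{equation}

\medskip\noindent{\it Burst: $5\le v\le120$.}
Now $\dot v=1$ and $q_1+q_2$ is constant. With $b=(q_{\iota'}-q_\iota)/\sqrt2$,
\[
 \dot e=\tilde h\,b\,g(e)-\Gamma,\qquad\dot b=-\tilde h\,e\,g(e).
\]
These equations, and those of the gains, are invariant under $e\mapsto-e$, and $e$ cannot reach zero. We may assume $e>0$ and write $(b,e)=S(\cos\psi,\sin\psi)$ with $0<\psi<\pi$. Then
\begin{equation}\label{polar}
 S^2+\sum_lk_l^2/r_l\quad\text{is constant},\qquad
 \dot\psi=\tilde h\,g(e)-\frac{\Gamma\cos\psi}{S}.
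\end{equation}
At $v=5$ we have $b=\varrho/\sqrt2+O(1)$ and $\sum_lk_l\le2\varrho+o(1)$. Since $S$ is nonincreasing, $S\le\varrho$. We first work on the largest subinterval starting at $v=5$ on which
\begin{equation}\label{boot}
 S\ge\varrho/2,\qquad\sum_lk_l\le3\varrho .
\end{equation}

Until $e$ first reaches $1$, we have $b>0$ and
\[
 -3\varrho e\le\dot e\le(24\tilde h-\tfrac12)\varrho e .
\]
Since $\tilde h=0$ for $v\le55$, this and (\ref{seed}) give
\[
 \exp(-158\varrho)\le e\le6P/\varrho\qquad(5\le v\le56).
\]
Next, $e^{2l-1}\le g(e)/12$ for all $e>0$, so (\ref{boot}) implies $\Gamma/S\le g(e)/2$. Therefore
\[
 \dot\psi\ge g(e)/2\ge3\varrho\sin\psi\qquad(56\le v\le119).
\]
Thus $\log\tan(\psi/2)$, which is at least $-159\varrho$ at $v=56$, increases at rate at least $3\varrho$. It is at least $30\varrho$ at $v=119$. Afterwards $\cos\psi<0$, so $\psi$ continues to increase. Hence $b<0$ and $e\le2\varrho\exp(-30\varrho)$ for $119\le v\le120$.

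For $1\le l\le N$ and $e>0$ one has $2e^{2l}/g(e)\le1/[3(1+e^2)]$. Using $\psi$ as the variable of integration on $56\le v\le119$, we obtain
\[
 \int e^{2l}\,dt\le O(\varrho^{-2})+\frac13\int_0^\pi\frac{d\psi}{1+(\varrho/2)^2\sin^2\psi}\le\frac3\varrho .
\]
So each gain changes by at most $C_0/\varrho$, and by (\ref{polar}) so does $S$. Both inequalities in (\ref{boot}) remain strict, and all these estimates hold up to $v=120$.

At $v=5$ we have $b=S+o(\varrho^{-1})$, and at $v=120$ we have $b=-S+o(\varrho^{-1})$. Since $q_1+q_2$ is constant, the burst exchanges $q_1$ and $q_2$ up to an error of at most $C_0/\varrho$. On the way $\psi$ passes through $\pi/2$, where $e=S\ge\varrho/2$.

\medskip\noindent{\it The induction.}
In the next stage $\iota$ and $\iota'$ are exchanged. Denoting its initial values by primes, we have
\[
 \rho'=\varrho+D+E_0,\qquad \alpha'=\alpha|_{v=5}\pm P+o(1).
\]
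Over the whole stage, $k_1$ has increased by $D+E_1$ and $\sum_{l\ge2}k_l$ by $E_2$, where $|E_0|,|E_1|,|E_2|\le C_0/\varrho$. Since $C_0$ does not depend on $P$, we can fix $P$ with $P^2\ge300C_0$. By (\ref{gain}), each of the three errors is then at most $D/10$.

Consequently $k_1$ has increased by at least $(\rho'-\varrho)/2$, and $\sum_lk_l$ by at most $2(\rho'-\varrho)$. Moreover
\[
 0.06P^2\le\rho'^2-\varrho^2\le4.4P^2+o(1),\qquad
 \big||\alpha'|-P\big|\le P/8+o(1),\qquad |e'|\le1/\rho' .
\]
This proves (\ref{induct}) for $j+1$. To begin the induction, start at a large even stage $j_0$ with $e=0$, $\alpha=P$, $\rho=k_1=P\sqrt{j_0}$ and $k_l=0$ for $l\ge2$.

Stage $j$ lasts a time comparable to $j^{1/2}$, so for large $j$ it begins at a time $t$ comparable to $j^{3/2}$. Thus $\varrho$ is comparable to $t^{1/3}$. Finally, let $z$ be the point $x_1=0$, $u=4$, $s=0$. The vector $(f_{11},f_{12})$ equals $(1,0)$ at $z$. The orbit of $z$ moves at unit speed to $u=121$, where this vector equals $(0,1)$. In every even stage the driver crosses $4\le v\le5$ at unit speed, and $s\to0$. Hence $z$ satisfies [LIM], and each late even stage contributes a fixed positive time in any given neighbourhood of $z$.

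We have proved the following.

\begin{prop}\label{sharp}
Let $N\ge1$ and let the rates be arbitrary positive numbers.

{\rm(i)} For $n=1$ and every $a>2\sqrt\gamma$ there is a system that satisfies {\rm(\ref{osg})} with $\bar p=p$, and {\rm[LIM$_\nu$]} for all $\nu<1$, and has a response that blows up in finite time.

{\rm(ii)} For $n=4$ there is a smooth system with two unknown parameters and a bounded driver that satisfies {\rm[OSG]} and {\rm[LIM]}, with
\[
 \liminf_{T\to\infty}T^{-2/3}\operatorname{meas}\{t\in[0,T]:x(t)\in\mathcal O\}>0
\]
for every open neighbourhood $\mathcal O$ of $z$, and has a response for which
\[
 \limsup_{t\to\infty}t^{-1/3}|e(t)|>0,\qquad \limsup_{t\to\infty}t^{-1/3}|q(t)|>0 .
\]
\end{prop}

\section{The Mechanism Limiting the Failure}

In the second example the response grows like $t^{1/3}$, and each burst adds only $O(t^{-1/3})$ to the gains. We now show that both orders are extremal under [OSG]. No excitation is assumed in this section. Put $\nu=0$ if $\bar p=p$, and $\nu=2/3$ otherwise. From now on, constants $C$ may depend on the system and on the solution, but not on time.

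Fix a solution of (\ref{resp}) on its maximal interval, and define nonnegative functions $Y,G,\sigma$ by
\[
 Y^2=|e|^2+|q-\bar p|^2,\qquad
 G^2=\sum_{i,l}\frac{(k_{il}-k_{il}(0))^2}{r_{il}},\qquad
 \sigma(t)=\int_0^t\sum_ie_i^{2N}.
\]
The gain laws and the Cauchy--Schwarz inequality give
\begin{equation}\label{G}
 \int_0^t|e|^2\le CG,\qquad\gamma\sigma^2\le G^2 .
\end{equation}
The updating laws cancel the coupling terms and the terms containing $q-\bar p$, so that
\begin{equation}\label{energy}
 \frac12\frac d{dt}\Big(Y^2+\sum_{i,l}\frac{k_{il}^2}{r_{il}}\Big)
 =e\cdot\big(F(y,\bar p)-F(x,p)\big)\le aY\dot\sigma+C|e|^2+\beta|e|
\end{equation}
for some constant $\beta\ge0$. For $|e|\ge1$ the inequality follows from (\ref{osg}), and for $|e|\le1$ from local boundedness of $F$. If $\bar p=p$, the local Lipschitz property lets us take $\beta=0$.

Let $t\le T$. Integrating (\ref{energy}) and using (\ref{G}), we find
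\[
 Y^2+G^2\le2a\int_0^tY\dot\sigma+C(1+G)+C\beta\sqrt{TG}.
\]
Choose $\eta\in(0,1/2)$ so that $\gamma'=(1-2\eta)\gamma$ satisfies $a^2<4\gamma'$. By Young's inequality, the last two terms sum to at most $\eta G^2+B^2-1$, where $B^2=C(1+T)^\nu$. Therefore
\begin{equation}\label{Z}
 1+Y^2+\eta G^2\le Z^2:=B^2+2a\int_0^tY\dot\sigma-\gamma'\sigma^2 .
\end{equation}
Here $Z\ge1$ is continuously differentiable, and $Z\dot Z\le(aZ-\gamma'\sigma)\dot\sigma$.

The quadratic form $Q=Z^2-aZ\sigma+\gamma'\sigma^2$ is positive definite, because $a^2<4\gamma'$. The last inequality gives $\dot Q\le a(Z\dot\sigma-\sigma\dot Z)$. With $w=\sigma/Z\ge0$, this reads
\[
 \frac d{dt}\log Q\le\frac{a\dot w}{1-aw+\gamma'w^2}.
\]
Since $Q(0)=B^2$ and $w(0)=0$,
\[
 Z^2\le CQ\le CB^2\exp\Big(\int_0^\infty\frac{a\,dw}{1-aw+\gamma'w^2}\Big)\le C(1+T)^\nu .
\]
By (\ref{Z}), the solution exists for all time, and $Y+G\le C(1+t)^{\nu/2}$.

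Two consequences will be needed. If $e$ happens to be bounded, then (\ref{energy}) holds along the solution with $\bar p$ replaced by $p$ and with $a=\beta=0$. The same argument then bounds all the variables. Also, whenever $|e|\le1$, equation (\ref{resp}) gives $|\dot e|\le C(1+t)^{\nu/2}$. So if $|e(t_1)|>1$, then $|e|$ stays above $1/2$ for at least a constant multiple of $(1+t_1)^{-\nu/2}$ units of time after $t_1$. We collect these facts.

\begin{prop}\label{apriori}
Assume {\rm[OSG]}. Let $\nu=0$ if $\bar p=p$, and $\nu=2/3$ otherwise. Every solution of {\rm(\ref{resp})} exists for all $t\ge0$, and there is a constant $C_1$ for which the following hold.

{\rm(i)} For all $t\ge0$,
\[
 1+|e|+|q-p|+\sum_{i,l}|k_{il}|+\int_0^t|e|^2\le C_1(1+t)^{\nu/2}.
\]

{\rm(ii)} If $|e(t)|>1$, then $\int_t^{t+1}|e|^2\ge C_1^{-1}(1+t)^{-\nu/2}$.

{\rm(iii)} If $e$ is bounded, then so are $q$ and all the gains.
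\end{prop}

\begin{remark}{\rm
By (i) and (ii), at most $O(T^{2/3})$ of the intervals $[j,j+1]\subset[0,T]$, $j$ an integer, contain a time with $|e|>1$. Under [LIM$_{2/3}$] there are too few bursts to meet every visit of the driver near $z$. Part (i) also gives synchronization in mean square without any excitation: $T^{-1}\int_0^T|e|^2=O(T^{-2/3})$. The second example of Section 2 attains both orders.}
\end{remark}

\section{Complete Synchronization and Identification under Sparse Excitation}

Assume [OSG] and [LIM$_\nu$], with $\nu$ as in Proposition \ref{apriori}, and fix a solution of (\ref{resp}). We prove that $e\to0$ and $q\to p$. The error equations are
\begin{equation}\label{error}
 \dot e_i=F_i(y,p)-F_i(x,p)+\theta_i\cdot f_i(y)-\sum_lk_{il}e_i^{2l-1},\qquad
 \dot\theta_i=-e_if_i(y).
\end{equation}
We first find time windows on which each $|\theta_i|^2$ is small compared with $1+|k_{i1}|$. We then show that no burst can follow such a window.

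\medskip\noindent{\it Test functions.}
Let $z(t)$ be the orbit of $z$. By finite dimensionality, there is $\tau>0$ such that, for every $i$, the functions $f_{ij}(z(t))$ are linearly independent on $[0,\tau]$. The map $\varphi\mapsto\int_0^\tau\varphi(t)f_i(z(t))\,dt$ from $C_c^1(0,\tau)$ to $\mathbb R^{m_i}$ is then onto. So we can choose $\varphi_i\in C_c^1((0,\tau);\mathbb R^{m_i})$ with $\int_0^\tau\varphi_i(t)f_i(z(t))^{\mathsf T}dt=I$. By continuous dependence on initial data, $z$ has an open neighbourhood $\mathcal O$ such that
\begin{equation}\label{test}
 x(t_*)\in\mathcal O\quad\Longrightarrow\quad
 \Big\|\int_0^\tau\varphi_i(t)f_i(x(t_*+t))^{\mathsf T}dt-I\Big\|\le\frac12\quad\text{for all }i .
\end{equation}

\medskip\noindent{\it Windows without bursts.}
For $T>0$ put $M=C_1(2+\tau+T)^{\nu/2}$. This bounds the left side of Proposition \ref{apriori}(i) on $[0,T+\tau+1]$. By Fubini's theorem,
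\[
 \int_0^T\Big(M\int_t^{t+\tau+1}|e|^2\Big)dt\le(\tau+1)M^2\le C(1+T)^\nu .
\]
Compare this with (\ref{sojourn}), which is unaffected if a bounded set of times is removed. We obtain a sequence of pairs $(t_*,T)$, with $t_*\le T$ and $t_*\to\infty$, such that
\begin{equation}\label{good}
 x(t_*)\in\mathcal O,\qquad M\varepsilon^2\to0,\qquad\text{where }\ \varepsilon^2=\int_{t_*}^{t_*+\tau+1}|e|^2 .
\end{equation}
In what follows, limits are taken along this sequence, and assertions are made for its sufficiently late terms. Constants are the same for all terms. By Proposition \ref{apriori}(ii) and (\ref{good}), we have $|e|\le1$ on $J=[t_*,t_*+\tau]$.

\medskip\noindent{\it The parameter errors on a window.}
Set
\[
 \theta_i^*=\theta_i(t_*),\qquad\kappa_i=1+|k_{i1}(t_*)|\le M .
\]
On $J$ we have $|\theta_i-\theta_i^*|\le C\varepsilon$ and $|k_{i1}|\le C\kappa_i$. Each coupling term with $l\ge2$ is at most $M|e|^2$ in absolute value. So (\ref{error}) gives
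\[
 |\dot e_i-f_i(x)\cdot\theta_i^*|\le C\big[(\kappa_i+|\theta_i^*|)|e|+M|e|^2+\varepsilon\big]\qquad\text{on }J .
\]
Integrate $\dot e_i-f_i(x)\cdot\theta_i^*$ against $\varphi_i(t-t_*)$ over $J$. After integration by parts, the contribution of $\dot e_i$ has norm at most $C\varepsilon$. By (\ref{test}),
\[
 \tfrac12|\theta_i^*|\le C(\kappa_i+|\theta_i^*|)\varepsilon+CM\varepsilon^2 .
\]
Since $\varepsilon\to0$, the term with $|\theta_i^*|$ on the right can be absorbed. Hence
\begin{equation}\label{small}
 \max_J\frac{|\theta_i|^2}{\kappa_i}\le C\big[\kappa_i\varepsilon^2+(M\varepsilon^2)^2\big]\longrightarrow0 .
\end{equation}

The gains of different coordinates may have very different sizes, so we weight each coordinate by its own gain, frozen at time $t_*$:
\[
 U(t)=\frac12\sum_i\frac{e_i(t)^2+|\theta_i(t)|^2}{\kappa_i}.
\]
Choose $t'\in J$ with $|e(t')|^2\le\varepsilon^2/\tau$. By (\ref{small}), $U(t')\to0$.

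\medskip\noindent{\it No later burst.}
Each $k_{i1}$ is nondecreasing. Let $\mathcal B$ be the set of indices $i$ for which it is bounded. For $i\in\mathcal B$ we have $\kappa_i\le C$ and $\int_0^\infty e_i^2<\infty$. For $i\notin\mathcal B$ we have $\kappa_i\to\infty$ and $k_{i1}(t)\ge\kappa_i/2$ for $t\ge t_*$.

All gains are bounded below by their initial values. So, while $e$ lies in the cube $[-1,1]^n$, equations (\ref{error}) give
\[
 \frac12\frac d{dt}\big(e_i^2+|\theta_i|^2\big)\le C|e_i||e|-k_{i1}e_i^2 .
\]
Divide by $\kappa_i$, and let $t\ge t'$. For $i\notin\mathcal B$ the right side becomes at most
\[
 \frac{|e|^2}{2n}-\frac{e_i^2}2 .
\]
For $i\in\mathcal B$, Young's inequality gives the same bound with an additional term $Ce_i^2$. Summing over $i$, we get $\dot U\le C\sum_{i\in\mathcal B}e_i^2$. Therefore, from time $t'$ until $e$ first reaches the boundary of the cube,
\begin{equation}\label{trap}
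 U(t)\le\eta_*:=U(t')+C\sum_{i\in\mathcal B}\int_{t_*}^\infty e_i^2,\qquad\text{and }\ \eta_*\to0 .
\end{equation}

Suppose the boundary is reached. At the first such time, some index $i$ has $|e_i|=1$ and $e_i\dot e_i\ge0$. If $i\in\mathcal B$, then (\ref{trap}) gives $1\le2\kappa_i\eta_*$, which is impossible. If $i\notin\mathcal B$, then (\ref{error}) and (\ref{trap}) give
\[
 e_i\dot e_i\le C(1+|\theta_i|)-\kappa_i/2\le C\big(1+\sqrt{2\eta_*\kappa_i}\big)-\kappa_i/2<0,
\]
which is also impossible. Thus $e$ stays in the cube, and (\ref{trap}) holds for all $t\ge t'$.

By Proposition \ref{apriori}(iii), all gains are bounded. Being monotone, they converge. The weights $\kappa_i$ are now bounded along the sequence, so (\ref{trap}) yields
\[
 \limsup_{t\to\infty}\big(|e(t)|^2+|q(t)-p|^2\big)\le C\eta_* .
\]
Letting $\eta_*\to0$ completes the argument. Together with Proposition \ref{sharp}, it proves the main result.

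\begin{theorem}\label{main}
Let $c_i,f_{ij}$ be locally Lipschitz, let $x(t)$ be a bounded solution of {\rm(\ref{drive})}, and let $N\ge1$. Suppose that either

{\rm(a)} {\rm[OSG]} and {\rm[LIM$_{2/3}$]} hold, or

{\rm(b)} {\rm[OSG]} holds with $\bar p=p$, and {\rm[LIM]} holds.

\noindent
Then, for arbitrary initial states, estimates and gains, the solution of {\rm(\ref{resp})} is bounded on $[0,\infty)$, its gains converge, and
\[
 y(t)-x(t)\to0,\qquad q(t)\to p\qquad(t\to\infty).
\]
For every $N$, the statement becomes false if $2/3$ is replaced by a smaller exponent, or if the constant $4$ in {\rm[OSG]} is replaced by a larger one.
\end{theorem}

\begin{remark}{\rm
If $F(\cdot,p)$ is a polynomial of degree at most $2N-1$, or is one-sided Lipschitz, then (\ref{osg}) holds with $\bar p=p$ for every $a>0$. So case (b) with $N=2$ contains \cite[Proposition 4.1]{LM}. For degree $2N$, (\ref{osg}) holds with some finite $a$, and case (b) applies once the rates $r_{iN}$ are large enough. With such rates, the cubic scheme handles quartic systems, and quadratic systems need no cubic coupling.}
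\end{remark}

\begin{remark}{\rm
Case (a) places no restriction on the growth of the $f_{ij}$. If the $c_i$ grow at most linearly, it applies with $N=1$ and any positive rates. The sharpness assertion concerns the whole class of systems: an individual system may be identified with less excitation, as case (b) shows.}
\end{remark}

\section{Parameter Identification for Ergodic and Chaotic Drivers}

We now verify the excitation hypothesis for statistically typical signals. Let $\mu$ be an ergodic invariant probability measure of (\ref{drive}) with compact support $\mathcal A$. Call the bounded driver {\it typical for $\mu$} if the time average along it of every continuous function converges to its $\mu$-integral. By the ergodic theorem, $\mu$-almost every initial point gives a typical driver.

Suppose that the driver is typical and that, for each $i$, the $f_{ij}$ are linearly independent on $\mathcal A$. Choose $z\in\mathcal A$ whose forward orbit is dense in $\mathcal A$, as it is for $\mu$-almost every $z$. By continuity the functions are independent on this orbit. The driver visits each open neighbourhood $\mathcal O$ of $z$ with lower density at least $\mu(\mathcal O)>0$. Thus [LIM$_\nu$] holds for all $\nu<1$.

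Conversely, suppose that $x(0)\in\mathcal A$ and $\xi\cdot f_i=0$ on $\mathcal A$ for some $i$ and some $\xi\ne0$. Then $y=x$, $\theta_i=\xi$, with the other parameter errors zero and constant gains, is a solution that fails to identify $p$. This is the obstruction found in \cite{LM,Yu}.

In three dimensions chaos rules out this obstruction. The idea that analytic functions are determined by their values on a chaotic attractor is developed in \cite{Shum}; for polynomials see \cite{TW}. We give a short argument in terms of entropy.

Let $n=3$, let $F(\cdot,p)$ be $C^2$, and let $\mu$ have positive entropy. After cutting off the field far from $\mathcal A$, we may regard the flow as a flow on a torus. The time-$t$ map of an ergodic flow is ergodic for all but countably many $t$ \cite{PS}. Fix such a map with $t>0$. Its entropy is at most the sum of its positive Lyapunov exponents \cite{Ruelle}, and the same holds for its inverse. So there are a positive and a negative exponent. Equilibria have measure zero, and the flow direction has exponent zero. At almost every point, therefore, the stable, unstable and flow directions span $\mathbb R^3$.

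For a $C^2$ diffeomorphism of a compact manifold and an ergodic measure with a single positive exponent, the entropy equals that exponent times the dimension of the conditional measures on unstable manifolds \cite{LY}. These measures therefore have no atoms. They are carried by $\mathcal A$, so almost every point is a limit of other points of $\mathcal A$ along its local unstable curve. The inverse map gives the same conclusion for the stable curve.

Now let a smooth function $\Phi$ vanish on $\mathcal A$. At almost every point its derivative vanishes in all three directions. By continuity, $\nabla\Phi=0$ on $\mathcal A$. Applying this to the derivatives of $\Phi$ in turn, we see that derivatives of all orders vanish on $\mathcal A$. If $\Phi$ is real analytic on $\mathbb R^3$, it is identically zero. Taking $\Phi=\xi\cdot f_i$ and using Theorem \ref{main}, we obtain the following.

\begin{prop}\label{ergodic}
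Assume {\rm[OSG]}, and let the driver be typical for $\mu$.

{\rm(i)} If for every $i$ the $f_{ij}$ are linearly independent on $\mathcal A$, then every solution of {\rm(\ref{resp})} is bounded, with $e\to0$ and $q\to p$. If $x(0)\in\mathcal A$, this independence is also necessary for that conclusion.

{\rm(ii)} The independence in {\rm(i)} holds if $n=3$, $F(\cdot,p)$ is $C^2$, $\mu$ has positive entropy, and for every $i$ the $f_{ij}$ are real analytic and linearly independent on $\mathbb R^3$.
\end{prop}

\begin{remark}{\rm
The classical Lorenz attractor is the support of an ergodic measure of positive entropy, for which Lebesgue-almost every orbit in the basin is typical \cite{Tucker,APPV}. Take $c_i=0$, and let the $f_{ij}$ be all monomials up to any fixed degree $d\ge2$. For every typical driver, Proposition \ref{ergodic} shows that the scheme $N=1$ recovers all coefficients, with any positive rates and from any initial guess. Persistent excitation fails here. The attractor contains an equilibrium, so the driver is nearly constant on arbitrarily long time intervals.}
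\end{remark}

\begin{remark}{\rm
Part (ii) does not extend to $n=4$. As in the example of \cite{LM}, a decaying fourth coordinate makes $x_3$ and $x_3(1+x_4^3)$ equal on the attractor, however chaotic the other three coordinates are.}
\end{remark}

\section{Conclusion}

When the true vector field satisfies the growth bound [OSG], linear independence on a limit orbit gives synchronization and identification. When the bound holds only for some other parameter value, independence no longer guarantees even a bounded response, and the frequency of excitation matters. Excitation time that is not $O(T^{2/3})$ always suffices, whereas time of order $T^{2/3}$ can fail for couplings of any fixed degree. Typical ergodic drivers are above this threshold whenever the basis functions are independent on the support of the measure. These results assume noise-free observation of the whole state, and they do not give a rate for the convergence of $q$.

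\end{document}
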